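# Normalising Rational Stochastic Tree Languages with Polynomially Many Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear representation of a rational stochastic tree language becomes a generative model once it has been normalised. Normalisation requires the sum of the representation over all trees, which is a particular root of a polynomial system with coefficients of both signs. In this paper, we show that for every nonnegative rational tree series, this sum can be computed within $2^{-2^m}$ by a number of arithmetic operations polynomial in $m$ and in the size of the representation. The weights may be negative and the average size of trees may be infinite. Divergence is detected, and consistency and strong consistency are decided exactly. It follows that consistency of nonnegative rational tree series is polynomial-time Turing equivalent to PosSLP. The algorithm applies to every quadratic system which preserves a closed pointed convex cone, and it receives no information about the cone.

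## 1 Introduction

We consider the problem of turning a weighted tree automaton into a generative model. Grammatical inference uses automata with weights of both signs because they have a canonical form that can be learned [2]. Denis, Gilbert, Habrard, Ouardi and Tommasi [1] proved that every rational stochastic tree language also has a *normalised* representation of minimal size, from which trees can be drawn. Building it requires the vector $\sum_t\mu(t)$. They approximate this vector by fixed point iteration, obtain a linear rate when the average size of trees is finite, and suggest Newton's method as future work. They also raise the question of *consistency*: do the values of a given automaton sum to 1?

These questions have been studied extensively for automata with nonnegative weights. Etessami and Yannakakis [3] proved that Newton's method converges, and that consistency is at least as hard as PosSLP, the sign problem for arithmetic circuits. Newton's method may need exponentially many iterations for a single bit [4], and the general upper bounds on its running time are exponential [5]. For probabilistic automata, which are already locally normalised, polynomially many arithmetic operations suffice [6]. For arbitrary nonnegative weights, the decision procedure of [3] uses the existential theory of the reals, recently placed in the counting hierarchy [8].

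Negative weights create a further difficulty. The methods above rely on the coordinatewise order, both to identify the right root and to split the system into components. A nonnegative series with signed weights still preserves a cone, but this cone is unknown and need not be polyhedral. Nonnegativity itself is undecidable [9], so it can only be promised. An algorithm has no way to compare two vectors or to take their maximum, and it cannot safely solve for one coordinate at a time.

Our main result (Theorem 3) is that negative weights cost only a polynomial factor. For every nonnegative rational tree series, normalisation, consistency and strong consistency take polynomially many arithmetic operations. This matches the lower bound of [3]. The result follows from a theorem on arbitrary cones (Theorem 2).

The algorithm follows the generating function of the series towards $z=1$. It crosses long parts of this path in one step, and validates each step by a norm that it constructs. When a step cannot be validated, it passes to a positive subsystem of smaller approximate rank.

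Several ingredients have antecedents. That a Newton step halves the error along a suitable vector is due to [4]. Doubling the step near a singular root is classical [10]. Counting the scales at which a path changes regime recalls the method of Vavasis and Ye [11]. Exact answers are derived from doubly exponential precision as in [6,7].

Section 2 gives the definitions. Section 3 introduces positive systems and the long steps. Section 4 presents the acceleration procedure, and Section 5 the complete algorithm. Section 6 returns to tree languages.

## 2 Preliminaries

**Tree Series.** Let $\mathcal F=\mathcal F_0\cup\dots\cup\mathcal F_p$ be a ranked alphabet, and let $|t|$ be the number of nodes of a tree $t$. A *linear representation* $(V,\mu,\lambda)$ assigns a $j$-linear map $\mu(f):V^j\to V$ to each $f\in\mathcal F_j$, and $\lambda$ is a linear form. It defines vectors $\mu(t)$ by induction, and the *rational series* $r(t)=\lambda(\mu(t))$. It is *reduced* if the $\mu(t)$ span $V$ and the linear forms $\lambda_c:\mu(t)\mapsto r(c[t])$, where $c$ ranges over contexts, span $V^*$.

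A nonnegative series is *consistent*, or a *stochastic language*, if $\sum_t r(t)=1$. It is *strongly consistent* if moreover $\sum_t|t|r(t)<\infty$. Representations are given by their full tables of rational coefficients, with ranks in unary.

**Model of Computation.** An algorithm is *unit-cost polynomial* if it runs in polynomial time when each arithmetic operation or comparison on rationals costs one step. The corresponding decision problems form the class $\mathrm P^{\mathrm{PosSLP}}$ [7]. Numbers $2^{\pm2^{\mathrm{poly}}}$ are obtained by repeated squaring. Logarithms are in base 2.

We use two facts about a set $Z\subseteq\mathbb R^m$ defined by at most $\Delta\ge 2$ polynomial equations and inequalities, of degree at most $\Delta$, with integer coefficients of $b$ bits.

- **(R1)** If $Z$ is nonempty, it has a point of norm at most $2^{b\Delta^{O(m)}}$ [13].
- **(R2)** The projection of $Z$ on two coordinates has a quantifier-free description by $\Delta^{O(m)}$ polynomials of degree $\Delta^{O(m)}$, with coefficients of $b\Delta^{O(m)}$ bits [12].

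**Cones.** Let $V$ have dimension $n$, and let $K\subseteq V$ be a closed convex cone with nonempty interior which is *pointed*, i.e. $K\cap-K=\{0\}$. We write $y\le y'$ when $y'-y\in K$. An interior vector $w$ defines the norm
$$\|y\|_w=\min\{\alpha: -\alpha w\le y\le\alpha w\}.$$
A linear or bilinear map is *positive* if it sends arguments in $K$ to $K$. A positive operator $X$ satisfies $\|X\|_w=\|Xw\|_w$. If $\circ$ is positive and bilinear, $\pm y\le w$ and $\pm y'\le w'$, then $\pm\, y\circ y'\le w\circ w'$. This follows by expanding $(w\pm y)\circ(w'\pm y')$.

The spectral radius of $X$ is denoted by $\rho(X)$. The condition $\rho(X)<1$ can be tested by linear algebra: it holds iff $Z-XZX^{\mathsf T}=I$ has a unique solution and this solution is positive definite.

**Lemma 1.** *Let $X$ be an operator on a normed space of dimension at most $n$.*

(a) *If $X$ is invertible, then $\|X^{-1}\|\le 2^n\max(1,\|X\|)^n/|\det X|$.*

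(b) *If $\|X\|\le1$, then $\|X^n\|\le2^n\rho(X)$.*

(c) *If $\|X\|\le1$ and all eigenvalues are within $\varepsilon>0$ of 1, then $\|I-X\|\le(4^n+1)\varepsilon$.*

*Proof.* Parts (a) and (b) follow from the Cayley–Hamilton theorem. For (c), the operator $Z=\varepsilon((1+\varepsilon)I-X)^{-1}$ has norm at most 1, and its eigenvalues have modulus at least $1/2$. By (a), $Z^{-1}=I+(I-X)/\varepsilon$ has norm at most $4^n$. □

**Parameters.** The algorithm depends on an integer $W$, a multiple of $400n$ such that $W/n$ exceeds a large absolute constant. We set
$$N=2^{W/25},\qquad H=N/8.$$
We write $a\lesssim b$ for $a\le2^{O(n)}b$.

## 3 Positive Systems

### 3.1 Moves and Flows

**Definition 1.** *A* system *is a pair $S=(d,\circ)$, where $d\in V$ and $\circ:V^2\to V$ is symmetric and bilinear. Its* series *is $q(z)=\sum_{j\ge1}d_jz^j$, where $d_1=d$ and $d_j=\sum_{0<i<j}d_i\circ d_{j-i}$. Its* sum *is $q(1)$. The system is* positive *if $d\in K$ and $\circ$ is positive.*

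Let $S$ be positive and $z\ge0$. By induction on partial sums, $q(z)$ converges iff some $w\in K$ satisfies $zd+w\circ w\le w$. In that case $q(z)\le w$, so $q(z)$ is the least solution in $K$ of $y=zd+y\circ y$.

For $x\in V$, we define
$$J_xy=2x\circ y,\qquad b_x=d+x\circ x-x,\qquad G_x=(I-J_x)^{-1}.$$
The *shift* of $S$ by $x$ is $S_x=(d_x,\circ_x)$, where $d_x=G_xb_x$ and $y\circ_xy'=G_x(y\circ y')$. Thus $d_x$ is the Newton step at $x$. We have
$$b_{x+y}=b_x-(I-J_x)y+y\circ y.\tag{1}$$
Hence $(S_x)_y=S_{x+y}$, and $y=d_x+y\circ_xy$ iff $b_{x+y}=0$.

**Definition 2.** *A* bound *of a positive system is a pair $(u,v)$ of interior vectors with $d+u\circ u\le u$ and $2u\circ v\le v$. Given a bound, a* move of length *$s$ is a vector $x$ such that $0\le x\le(1-4^{-s})u$ and $b_x\ge4^{-s}d$.*

Bounds occur only in the analysis. A *subsystem* of $S$ is a positive system $(h,*)$ with $h\le d$ and $y*y'\le y\circ y'$ for all $y,y'\in K$. It inherits every bound of $S$.

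**Lemma 2.** *Let $x$ be a move of length $s$, let $\sigma=4^{-s}$ and $u'=u-x$. Then $\|J_x\|_v\le1-\sigma$, $\|G_x\|_u\le\sigma^{-2}$, and*
$$(I-J_x)u'\ge b_x+u'\circ u'.\tag{2}$$
*The system $S_x$ is positive, with bound $(u',v)$. If $u$ is the sum of $S$, then $u'$ is the sum of $S_x$.*

*Proof.* We have $J_xv\le(1-\sigma)v$, so $G_x=\sum_jJ_x^j$ is positive. By (1), $(I-J_x)u'=b_x+u'\circ u'-b_u$, and $-b_u\ge0$. This gives (2). The same expression is at least $\sigma^2(d+u\circ u-b_u)=\sigma^2u$, so $\sigma^2G_xu\le u'\le u$. Applying $G_x$ to (2) and to $2u'\circ v\le(I-J_x)v$ gives the new bound.

If $u$ is the sum of $S$, then $u'$ solves the equation of $S_x$. Any other solution $y\in K$ satisfies $x+y\ge u$, so $u'$ is the least one. □

The *flow point at time $s$* is $x(s)=q(1-4^{-s})$. It is a move of length $s$, since $q(z)\le zu$ for $z\le1$ and $b_{x(s)}=4^{-s}d$. By (1) and minimality, the flow point of $S_{x(s)}$ at time $s'$ is $x(s+s')-x(s)$. The flow can therefore be computed piece by piece.

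### 3.2 Solving Small Systems

Suppose that $\|\circ\|\le1$ in some norm. If $\|d\|\le1/4$, the series converges absolutely at 1. If $\|d\|\le1/8$, its sum is the unique solution of $y=d+y\circ y$ with $\|y\|\le1/4$. In that case, $j$ Newton steps from 0 leave an error at most $2^{-2^j}$, since each step turns an error $\epsilon$ into at most $2\epsilon^2$.

For a system and an additional vector $e$, let
$$\kappa(d,\circ,e)=\inf\{\max(\|d\|,\|e\|) : \|\cdot\|\text{ is a norm with }\|\circ\|\le1\}.$$
We describe our algorithms with exact real numbers and one extra instruction. The instruction $\mathrm{Solve}(d,\circ,e)$ either fails or returns the exact sum of $(d,\circ)$. It must succeed if $\kappa\le2^{-12}$, and it may succeed only if $\kappa\le2^{-5}$. By default $e=0$.

**Lemma 3.** *Consider a program on rational input which executes polynomially many arithmetic operations, comparisons and calls to* Solve. *One of its legal runs can be simulated in unit-cost polynomial time, with exact branching and with any prescribed precision $2^{-2^{\mathrm{poly}}}$.*

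*Proof.* Define a bilinear product on matrices by $(y_1y_2^{\mathsf T})\bullet(y_3y_4^{\mathsf T})=(y_1\circ y_3)(y_2\circ y_4)^{\mathsf T}$. It preserves positive semidefiniteness. Call $Z$ a *certificate* for $(d,e)$ if
$$Z\succ0\quad\text{and}\quad Z\succeq dd^{\mathsf T}+ee^{\mathsf T}+Z\bullet Z.$$
In the norm $(y^{\mathsf T}Z^{-1}y)^{1/2}$, the objects $d$, $e$ and $\circ$ then have norm at most 1.

Conversely, suppose that $\kappa<1/3$, and give matrices the projective tensor norm of a suitable norm on $V$. Then $\|\bullet\|\le1$, and $dd^{\mathsf T}+ee^{\mathsf T}+\beta I$ has norm at most $1/4$ for small $\beta>0$. The sum of this matrix system is a certificate. So there is a certificate for $(10d,10e)$ whenever Solve may succeed, and one for $(2^{10}d,2^{10}e)$ whenever it must.

Consider any initial part of a legal run. Its values are determined by polynomially many polynomial conditions of bounded degree. The auxiliary unknowns are these certificates, their inverses, and matrix square roots expressing semidefiniteness. The output of Solve is specified as the solution of norm at most $1/4$. Add the inverses of the nonzero values as further unknowns, and apply (R1). We obtain a number $B=2^{2^{\mathrm{poly}}}$, independent of the run, such that all nonzero values have modulus in $[1/B,B]$ and the certificates can be chosen between $I/B$ and $BI$.

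The simulation keeps rational approximations of the values, and reads signs using the threshold $1/(2B)$. For a call to Solve, let $\beta=B^{-2}$ and $D=2^{10}(dd^{\mathsf T}+ee^{\mathsf T})$. Using the approximate data, run polynomially many Newton steps on the system $(D+2\beta I,\bullet)$. Declare success iff these steps are defined and their result satisfies
$$0\prec Z\preceq\beta^{-1}I,\qquad Z\succeq D+Z\bullet Z+\beta I.$$
When the data are accurate enough, such a $Z$ is a certificate for the exact $(2^5d,2^5e)$, so success is legal. If $\kappa\le2^{-12}$, the bounded certificate for $(2^{10}d,2^{10}e)$ gives a norm in which these Newton steps converge quadratically, so success is declared.

After a success, run Newton's method on $(d,\circ)$. The certificate for $(10d,10e)$ shows that it converges quadratically, even on slightly perturbed data.

Each instruction multiplies the existing errors by $B^{O(1)}$, and $j$ Newton steps add an error $B^{O(1)}2^{-2^j}$. A polynomial $j$ therefore suffices. □

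In a system with a bound, $\kappa(zd,\circ,0)\le z$, as the norm $\|\cdot\|_u$ shows. Shifting successively by $q(1/i)$ for $2^{12}<i\le2^{14}$, where $q$ is each time the series of the current system, advances the flow by one time unit. We call these *small steps*. They reach an integer time $s$ with $O(s)$ calls to Solve. We shall need times exponential in $W$.

### 3.3 Jumps

Let $(h,*)$ be a positive system and let $L$ be a positive multiple of $W$. Put
$$My=4h*y,\qquad e=4h*h-h.$$
If $e=0$, the flow stays on the line spanned by $h$, where it is explicit. The procedure $\mathrm{Jump}(L)$ tests whether this is nearly the case. It *passes* if $\rho(M)<1+2^{-L/2}$ and $\mathrm{Solve}(2^{-14}h,*,2^{L/2-14}e)$ succeeds.

**Lemma 4.** *If $\mathrm{Jump}(L)$ passes, the flow point at time $L/(16n)$ exists, and one more call to* Solve *computes it.*

*Proof.* There is a norm with $\|*\|\le1$, $\|h\|\le2^{10}$ and $\|e\|\le2^{10-L/2}$. Let $\xi=2^{-L/(16n)}$ and $0\le\alpha\le1-\xi$. The eigenvalues of $I-\alpha M$ have modulus at least $\xi/2$. Hence $\|(I-\alpha M)^{-1}\|\lesssim2^{L/16}$ by Lemma 1(a).

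With $z=2\alpha-\alpha^2$ and $y=2\alpha h+w$, the equation $y=zh+y*y$ becomes
$$w=(I-\alpha M)^{-1}(\alpha^2e+w*w).$$
This system has $\kappa\lesssim2^{L/8-L/2}$, so Solve succeeds on it. Its sum is analytic in $\alpha$ and vanishes at 0. Thus $y$ is analytic in $z$ on $[0,1-\xi^2]$, and it agrees with the series of $(h,*)$ near 0.

Apply Pringsheim's theorem to the linear forms that are nonnegative on $K$, which span $V^*$. It shows that the series converges to $y$ on the whole interval. □

We now give a sufficient condition for passing. A system $(h,*)$ with bound $(u,v)$ has *rank at most $k$ up to $\nu$* if some subspace $U$ of dimension at most $k$ has the following property, in the norm $\|\cdot\|_u$. The vector $h$, and all products of two vectors of norm at most 1, lie within $\nu$ of $U$.

**Lemma 5.** *Let $(h,*)$ have rank at most $k$ up to $2^{-3L}$. Let $y$ be its flow point at time $L$, and let $T=2y*(\cdot)$. If at least $k$ eigenvalues of $T$, counted with multiplicity, are within $2^{-0.9L}$ of 1, then $\mathrm{Jump}(L)$ passes.*

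*Proof.* Put $\varepsilon=2^{-0.9L}$, $\sigma=4^{-L}$ and $u'=u-y$, so that $\sigma u\le u'\le u$. We first work in the norm $\|\cdot\|_{u'}$. By (2), $\|T\|\le1$.

Let $U'$ be the real invariant subspace of $T$ for the eigenvalues within $\varepsilon$ of 1. By Lemma 1(c), $I-T$ has norm $\lesssim\varepsilon$ on $U'$. A unit vector $f\in U'$ equals $2y*f+(I-T)f$, so its distance to $U$ is $\lesssim\varepsilon$. Using an Auerbach basis of $U'$, we obtain a linear map $U'\to U$ whose distance to the identity is $\lesssim\varepsilon$. It is injective, hence onto, because $\dim U\le k\le\dim U'$. Therefore $I-T$ has norm $\lesssim\varepsilon$ on $U$.

Let $g=(I-T)^{-1}(\sigma h+u'*u')$. By (2), $0\le g\le u'$. The equations
$$g=\sigma h+u'*u'+2y*g,\qquad y=(1-\sigma)h+y*y$$
show that $g$ and $y$ are within $4\cdot2^{-3L}/\sigma\le\varepsilon$ of $U$. So there is $\theta$ with $\varepsilon\le\theta\lesssim\varepsilon$ such that
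$$\sigma h+u'*u'\le\theta u',\qquad\|(I-T)y\|\le\theta\max(1,\|y\|).\tag{3}$$
In particular $\|h\|\le\theta/\sigma$. Since $(I-T)y=2(1-\sigma)h-y$, we get $\max(1,\|y\|)\le3\theta/\sigma$. The vector $c=2h-y$ then satisfies $\|c\|\le5\theta^2/\sigma$.

Now let $w=u'/\theta$. By (3), $w*w\le w$ and $\|\sigma h\|_w\le\theta^2$. Moreover
$$\|c\|_w\le5\theta^3/\sigma\lesssim2^{-0.7L}.$$
The identities
$$M=T+2c*(\cdot),\qquad e=\sigma h-c+Tc+c*c$$
give $\|M\|_w<1+2^{-L/2}$ and $\|e\|_w\le2^{-L/2}$. The first part of the test is satisfied.

Finally, let $w'=w+h$. Then
$$w'*w'=w*w+Mw/2+(h+e)/4\le3w'.$$
The norm $3\|\cdot\|_{w'}$ shows that $\kappa(h,*,2^{L/2}e)\le3$. Hence Solve must succeed. □

## 4 Accelerating the Flow

### 4.1 Following a Subsystem

For $L=2^iW$, the procedure $\mathrm{Follow}(L)$ advances along the flow of a positive system. It maintains a target interval, initially $[0,L]$.

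- A target of length $W$ is crossed by small steps.
- For a target of length $L'>W$, it calls $\mathrm{Jump}(L'/2)$ on the current shifted system, $32n$ times in succession. If all calls pass, the target has been crossed. If a call fails at time $s$, the target is replaced by $[s,s+L'/2]$.

It returns the last target $[s_1,s_2]$ and the flow points $y_1,y_2$ at its endpoints. We have $s_2-s_1\ge W$ and $s_2\le2L$. The cost is polynomial in $n$, $W$ and $\log L$.

The run is *obstructed* if the target was replaced at least once. In that case, $\mathrm{Jump}(s_2-s_1)$ failed at time $s_1$.

### 4.2 The Acceleration Procedure

Algorithm 1 follows a subsystem selected by an operator $P$. After an obstruction, it replaces $P$ by an operator of smaller approximate rank.

> **Algorithm 1.** Acceleration
>
> **Data:** a positive system $S=(d,\circ)$. **Result:** a shift of $S$.
>
> 1. Set $\diamond\leftarrow\circ$.
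> 2. Let $x$ be the flow point of $S$ at time $8W$. Set $P\leftarrow2x\diamond(\cdot)$ and $\tau\leftarrow8W$.
> 3. If $\tau>H$, return $S_x$.
> 4. Let $\Pi=(I-J_x+P)^{-1}P$ and $(h,*)=(\Pi d_x,\ \Pi\circ_x)$. Let $L$ be the largest $2^iW\le\tau/8$. Run $\mathrm{Follow}(L)$ on $(h,*)$.
> 5. If the run is unobstructed, let $y^+=(1-4^{-L})d_x+y_2\circ_xy_2$. Set $x\leftarrow x+y^+$ and $\tau\leftarrow\tau+L$. Go to 3.
> 6. Otherwise, let $T=2(y_2-y_1)*_{y_1}(\cdot)$, $\zeta=2^{-0.95(s_2-s_1)}$ and $\Psi=\zeta((1+\zeta)I-T)^{-1}$. Set $\diamond\leftarrow\Psi^N*_{y_2}$ and $S\leftarrow S_{x+y_2}$. Go to 2.

Here $\Pi\circ_x$ denotes the product $(y,y')\mapsto\Pi(y\circ_xy')$, and similarly for $\Psi^N*_{y_2}$. The power is computed by repeated squaring. A *stage* is the work between two visits to line 3.

In this section, the input has sum $u_0$ and bound $(u_0,v)$.

**Lemma 6.** *At line 3, the system $S$ is positive, its sum $u$ gives a bound $(u,v)$, the vector $x$ is a move of length $\tau$, and $0\le P\le J_x$. At line 4, $(h,*)$ is a subsystem of $S_x$.*

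*Proof.* The assertions about line 3 hold initially. Suppose that they hold at some visit. Then $0\le(I-J_x+P)^{-1}\le G_x$, so $\Pi$ is positive. So is $(I-\Pi)G_x=(I-J_x+P)^{-1}$. This proves the assertion about line 4.

Let $\sigma=4^{-s_2}$ and, in both branches, put $y^+=(1-\sigma)d_x+y_2\circ_xy_2$. Then
$$y_2\le y^+\le(1-\sigma)(u-x).$$
At line 5, identity (1) gives
$$b_{x+y^+}=\sigma b_x+y^+\circ y^+-y_2\circ y_2\ge\sigma b_x.$$
Hence $x+y^+$ is a move of length $\tau+L$. Since $J_x$ only increases, $P\le J_x$ persists.

At line 6, $d_x+y_2\circ_xy_2-y_2=\sigma d_x+y^+-y_2$. Hence $y_2$ is a move of length $s_2$ in $S_x$, and Lemma 2 applies. Comparing Neumann series gives $*_{y_2}\le\circ_{x+y_2}$. Also $*_{y_2}=(I-T)^{-1}*_{y_1}$, and the operator
$$(I-\Psi^N)(I-T)^{-1}=\sum_{j<N}\Psi^j\,((1+\zeta)I-T)^{-1}$$
is positive. Thus $0\le\diamond\le*_{y_2}\le\circ_{x+y_2}$, and line 2 restores the assertions. □

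**Lemma 7.** *At most $n$ stages are obstructed, and there are $O(nW)$ stages.*

*Proof.* Let $k$ be $n$ minus the number of past obstructions. We maintain the following invariant, in the norm $\|\cdot\|_u$: the operator $P$ maps the unit ball to within $2^{n+1-N}$ of a subspace $U$ of dimension at most $k$. Initially $U=V$.

By Lemma 2, $\|(I-J_x+P)^{-1}\|_u\le16^\tau$, and $u-x\ge4^{-\tau}u$. So, for the bound $(u-x,v)$, the system $(h,*)$ has rank at most $k$ up to
$$\nu=64^\tau2^{n+1-N},$$
with subspace $(I-J_x+P)^{-1}U$. Its shift by $y_1$ satisfies
$$h_{y_1}=4^{-s_1}h+2y_1*h_{y_1},\qquad f*_{y_1}f'=f*f'+2y_1*(f*_{y_1}f').$$
It therefore has rank at most $k$ up to $3\cdot16^L\nu$. This is at most $2^{-3L}$, since $8L\le\tau\le N/8$.

Suppose that the stage is obstructed. By Lemma 5, fewer than $k$ eigenvalues of $T$ lie within $2^{-0.9(s_2-s_1)}$ of 1. In particular $k\ge1$. Let $U'$ be the invariant subspace of these eigenvalues.

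By (2), $T$ has norm at most 1 in the norm defined by the new sum $u-x-y_2$. The same holds for $\Psi$. On $V/U'$, the spectral radius of $\Psi$ is at most $\zeta\,2^{0.9(s_2-s_1)}\le2^{-W/20}$. By Lemma 1(b), the quotient norm of $\Psi^n$ is at most $2^{-n}$, so that of $\Psi^N$ is at most $2^{n-N}$. This proves the invariant for $k-1$.

Each unobstructed stage multiplies $\tau$ by at least $17/16$. So there are $O(\log H)=O(W)$ stages between obstructions. □

### 4.3 Progress

The model case is the critical scalar equation $y=\frac12+\frac12y^2$, whose sum is twice its constant term. We show that Algorithm 1 makes rapid progress on any system that resembles it in the norm $\|\cdot\|_v$.

**Proposition 1.** *There is an absolute constant $C$ with the following property. Suppose that $u_0\le v$ and $\|u_0-2d\|_v\le2^{-D}$, where $CnW^2\le D\le H$. Then the sum $u'$ of the system returned by Algorithm 1 satisfies $\|u'\|_v\le2^{-D/(CnW)}$.*

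*Proof.* Perform the operations of Algorithm 1 on the scalar system, with bound $(1,1)$, using the intervals and branches of the actual run. Bars denote scalar quantities. The proof of Lemma 6 does not depend on the outcomes of the tests, so it applies to this run too.

At a visit to line 3, let $s$ be the total length of all moves so far. Initially $s=8W$. A stage at most triples $s$, and finally $s>H$.

*The scalar run.* Every shift of the scalar system, rescaled to have sum 1, is the same system again. We claim that at line 3, after rescaling $\bar S$,
$$\bar P\ge1/8,\qquad1-\bar x\le2^{-\tau/2-3}.$$
At line 2 we have $1-\bar x=2^{-8W}$, so the claim holds initially.

Given the claim, $\phi=\bar\Pi$ satisfies $1-\phi\le8(1-\bar x)\le4^{-2L}$. After rescaling $\bar S_x$, the subsystem is $y=\frac\phi2+\frac\phi2y^2$. Its flow point $\bar y$ at time $s'\le2L$ satisfies
$$g(s'):=1-\phi\bar y=\sqrt{1-(1-4^{-s'})\phi^2}\in[2^{-s'},2^{1-s'}].$$
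So the move at line 5 or 6 multiplies the remaining sum by at most $2^{1-s_2}\le2^{-s_2/2}$. This preserves the claim at line 5.

At line 6 we have $1-\bar T=g(s_2)/g(s_1)\le2^{1-(s_2-s_1)}$. Hence $\bar\Psi^N\ge1-N2^{1-W/20}\ge1/2$. The ratio of $\bar *_{y_2}$ to $\bar\circ_{x+y_2}$ is $1-(1-\phi)/g(s_2)\ge1/2$. Thus the new $\bar P$ is at least $\bar J_x/4\ge1/8$, which proves the claim.

In the original scale, the remaining scalar sum is therefore at most $2^{-s/2}$.

*Comparison of the runs.* Define the *errors* of a vector $y$, an operator $X$ and a product $*$ as
$$\|y-\bar yu_0\|_v,\qquad\|Xu_0-\bar Xu_0\|_v,\qquad\|u_0*u_0-\bar *\,u_0\|_v.$$
Define their *sizes* as $\|y\|_{u_0}$, $\|X\|_v$ and $\|u_0*v\|_v$. Since $u_0\circ u_0=u_0-d$, the input has error at most $2^{-D}$.

Up to total length $s$, all vectors lie between 0 and $u_0$. All remaining sums are at least $4^{-s}u_0$, so all products have size at most $4^s$. By Lemma 2, the same bound holds for the inverse operators in Algorithm 1. These bounds also hold in the scalar run.

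Consequently, each algebraic operation multiplies the largest error by at most $2^{O(s)}$. This follows from the identities
$$\begin{aligned}
Xy-\bar X\bar yu_0&=X(y-\bar yu_0)+\bar y(Xu_0-\bar Xu_0),\\
y*u_0-\bar y\,\bar *\,u_0&=u_0*(y-\bar yu_0)+\bar y(u_0*u_0-\bar *\,u_0),\\
X^{-1}u_0-\bar X^{-1}u_0&=-\bar X^{-1}X^{-1}(Xu_0-\bar Xu_0).
\end{aligned}$$
The first also covers compositions, by taking $y=X'u_0$ or $y=u_0*u_0$. As $\|\Psi\|_v\le1$, forming $\Psi^N$ multiplies the error by at most $N\le2^s$.

Taking a flow point counts as one operation, however the point is computed. Indeed, let $y=(1-\sigma)h+y*y$ be a flow point of a system with bound $(u,v)$. Here $u$ is $u_0$ minus the previous moves, so its error is controlled. Put $\hat y=(\bar y/\bar u)u\le(1-\sigma)u$. Then
$$y-\hat y=(y+\hat y)*(y-\hat y)+\big[(1-\sigma)h+\hat y*\hat y-\hat y\big].$$
The bracket is obtained by algebraic operations, and its scalar counterpart is 0. The operator $(y+\hat y)*(\cdot)$ has $v$-norm at most $1-\sigma$. So the error is again multiplied by at most $2^{O(s)}$.

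A stage consists of a bounded number of these operations. By Lemma 7, the remaining sum at total length $s$ has $v$-norm at most
$$2^{-s/2}+2^{C_1nWs-D},$$
where $C_1$ is an absolute constant. Take the last visit to line 3 with $s\le D/(2C_1nW)$, which exists if $C\ge16C_1$. At that visit $s>D/(6C_1nW)$, and later moves only decrease the sum. The result follows for large enough $C$. □

## 5 Summing a Positive System

Let $S=(d,\circ)$ be a positive system such that the iterated products of copies of $d$ span $V$. If its sum $q$ exists, then $q$ is interior. When $\rho(J_q)<1$, we put
$$E=I-J_q,\qquad v=E^{-1}q,\qquad\gamma=\|v\|_q.$$
Then $(q,v)$ is a bound, and $q\le v\le\gamma q$.

> **Algorithm 2.** Summation
>
> **Data:** a positive system and the parameter $W$. **Result:** its sum.
>
> Set $x\leftarrow0$ and repeat the following *round*.
>
> 1. If $\mathrm{Solve}(d_x,\circ_x)$ returns a vector $y$, return $x+y$.
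> 2. Set $x\leftarrow x+(1-4^{-H})d_x$.
> 3. Run Algorithm 1 on $S_x$ and add its total shift to $x$.

Before inverting $I-X$ for a positive operator $X$, our procedures check that $\rho(X)<1$. They abort if such a check fails, or if Solve fails during a small step.

**Theorem 1.** *If Algorithm 2 returns a vector, the series of $S$ converges at 1. If the series converges at 1, $\rho(J_q)<1$ and $2\log\gamma+12\le H$, then Algorithm 2 returns $q$ within $O(n^4W^4)$ rounds.*

*Proof.* Given the spectral checks, all inverses used to form shifts are Neumann series. The positivity arguments of Lemmas 4 and 6 then need no bound. So every shifted system is positive, and any returned vector is a solution in $K$. This proves the first assertion.

Assume now the hypotheses of the second assertion. Line 2 is a move of length $H$ in $S_x$. By Lemmas 2 and 6, the algorithm never aborts, and $S_x$ has sum $u=q-x$ and bound $(u,v)$.

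Write $\|u\|_v=2^{-\ell}$, where $\ell\ge0$. Since $v\circ_xv\le\gamma^2E^{-1}(q\circ q)\le\gamma^2v$, line 1 succeeds once $\ell\ge H$.

Let $x_1$ be the point produced by line 2. Its remaining sum is
$$u_1=4^{-H}u+(1-4^{-H})\,u\circ_xu.$$
As $2u\circ_xv\le v$, every round increases $\ell$ by at least $\log(4/3)$.

*A potential.* Let $Y_x=G_xE=I-2u\circ_x(\cdot)$. Then
$$Y_xu=2d_x-u,\qquad\|Y_x\|_v\le2,\qquad\|Y_x^{-1}\|_v\le2\gamma.\tag{4}$$
For an earlier iterate $x_0$, we have $Y_{x_0}=\big(I-2(x-x_0)\circ_{x_0}(\cdot)\big)Y_x$. Hence, for all $y$,
$$\|Y_{x_0}y\|_v\le2\|Y_xy\|_v.\tag{5}$$
By John's theorem, fix a Euclidean norm with $|y|\le\|y\|_v\le\sqrt n\,|y|$. Let $\beta_i(x)$ be the ordered singular values of $Y_x$, and put
$$a_i(x)=\log\big(2\sqrt n/\beta_i(x)\big).$$
By (4), $0\le a_i(x)\le\log(4n\gamma)$. By (5), $a_i(x)\le a_i(x_0)+\log(2\sqrt n)$.

*Periods.* We group the rounds into *periods*, as specified below. Let $x_0$ be the reference point of the current period, initially 0, and let $u_0=q-x_0$. Choose a Euclidean norm with $|y|_0\le\|y\|_{u_0}\le\sqrt n\,|y|_0$. Choose a basis $(f_i)$ that is orthonormal for $|\cdot|$ and orthogonal for $|\cdot|_0$. The $n$ numbers $\log|f_i|_0$ are the *thresholds* of the period.

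For a given round, let $D$ be the smaller of $H$ and the distance from $\ell$ to the thresholds. Split $u$ in the basis $(f_i)$, according to whether the threshold is below or above $\ell$. Since $u\le u_0$, this gives $u=u'+u''$ with
$$\|u'\|_{u_0}\le\sqrt n\,2^{-D},\qquad\|u''\|_v\le\sqrt n\,2^{-\ell-D}.$$
Apply $2u_0\circ_{x_0}v\le v$ to $u'\circ_{x_0}u$ and to $u\circ_{x_0}u''$. We obtain $\|u\circ_{x_0}u\|_v\le\sqrt n\,2^{-\ell-D}$.

Let $w=u\circ_xu$, so that $0\le w\le u$. From $E=I-J_x-2u\circ(\cdot)$ we get $Y_{x_0}w=u\circ_{x_0}(u-2w)$. Since $\pm(u-2w)\le u$, it follows that
$$\|Y_{x_0}u_1\|_v\le(\sqrt n+2)\,2^{-\ell-D}.\tag{6}$$
When $D\ge2CnW^2$, we distinguish two cases.

*Case 1: $\|Y_{x_1}u_1\|_v\le2^{-\ell-D/2}$.* By (4), Proposition 1 applies to $S_{x_1}$, with $2^{-\ell}v$ in place of $v$ and $D/2$ in place of $D$. The round increases $\ell$ by at least $D/(2CnW)$.

*Case 2: otherwise.* We end the period, and take $x_1$ as the next reference point. Consider the Euclidean norms
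$$\big(|Y_{x_j}y|^2+4^{-D}|y|^2\big)^{1/2},\qquad j=0,1.$$
By (5), the second is everywhere at least $1/(2\sqrt n)$ times the first. By (6), their ratio at $u_1$ is at least $2^{D/2}/(4n)$. Comparing determinants, we find an index $i$ such that
$$\beta_i(x_1)\ge2^{D/(4n)}\max\big(\beta_i(x_0),2^{-D}\big).$$
Thus $a_i(x_1)\le D$ and $a_i(x_1)\le a_i(x_0)-D/(4n)$. For every iterate $x'$ no later than $x_0$, we conclude that
$$a_i(x')\ge\Big(1+\frac1{8n}\Big)a_i(x_1)+1.$$
This can occur $O(nW)$ times for each $i$. So there are $O(n^2W)$ periods.

*Counting rounds.* In every round that does not end a period, $\ell$ increases by $\Omega((1+D)/(nW^2))$. Between two consecutive thresholds, $1+D$ therefore first grows and then shrinks geometrically, at rate $\Omega(1/(nW^2))$. Crossing such an interval inside $[0,H]$ takes $O(nW^2\log H)$ rounds. A period thus has $O(n^2W^3)$ rounds, which proves the theorem. □

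## 6 Consistency and Normalisation

### 6.1 Critical and Divergent Systems

We now remove the hypotheses of Theorem 1.

**Theorem 2.** *There is a unit-cost polynomial algorithm with the following behaviour. Its input is a rational system, promised to be positive for some closed pointed convex cone, and an integer $m$ in unary. It decides whether the radius of convergence $R$ of $q(z)$ is at least 1.*

*Suppose that $R\ge1$, and that the input also contains a quotient $\varphi(z,y)$ of two polynomials given by division-free circuits, defined at $(z,q(z))$ for $0<z<1$. The algorithm decides whether $\lim_{z\to1^-}\varphi(z,q(z))$ is finite. If it is, the algorithm returns its exact sign and an approximation within $2^{-2^m}$.*

*Proof.* By linear algebra, restrict the system to the span of the iterated products of $d$. The cone has nonempty interior in this subspace.

Let $0<z<z'<R$ with $z'\le1$, and let $\eta=z'-z$. Put $w=q(z')-q(z)\ge\eta q(z')$. Then
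$$(I-J_{q(z)})w=\eta d+w\circ w\ge\eta^2q(z')\ge\eta^2w.$$
Hence
$$\rho(J_{q(z)})\le1-\eta^2.\tag{7}$$

For each $z$, the equation $y=zd+y\circ y$ has finitely many solutions with $\det(I-J_y)\ne0$. By (7), $q(z)$ is one of them. Let $g(z)$ be a coordinate of $q(z)$, or $\varphi(z,q(z))$. By (R2), it satisfies $A(z,g(z))=0$ for a nonzero integer polynomial $A$ whose degree and coefficient lengths are at most $\Delta=2^{\mathrm{poly}}$. We may take $A$ squarefree, with no factor depending on $z$ alone. Below, $\delta=2^{-2^{\mathrm{poly}}}$ is chosen small enough.

If $R<1$, Pringsheim's theorem makes $R$ a singularity of some coordinate. So $R$ is a root of the discriminant or of the leading coefficient of the corresponding $A$. Root bounds give $R<1-\delta$.

If $R\ge1$, apply (7) with $z=1-\delta$ and $\eta=\delta/2$. Since $\|I-J_{q(z)}\|_{q(z)}\le3$, Lemma 1(a) shows that the system $((1-\delta)d,\circ)$ has $\gamma\le(24/\delta^2)^n$. A polynomial $W$ therefore satisfies the hypothesis of Theorem 1.

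Run Algorithm 2 on $((1-\delta)d,\circ)$ for the number of rounds given by Theorem 1. It returns a vector iff $R\ge1$, and that vector is $q(1-\delta)$.

It remains to read the limit of $g=\varphi(\cdot,q(\cdot))$ from $g(1-\delta)$. As $g$ is algebraic, its limit is either infinite or a root of the nonzero polynomial $A(1,\cdot)$. The nonzero roots have modulus in $[2/B,B/2]$, for some $B=2^{2^{\mathrm{poly}}}$. Let $\epsilon=2^{-2^m}/(4\Delta B)$.

If $|\xi|\le B$ and $\xi$ is at distance at least $\epsilon$ from all the roots, then $|A(1,\xi)|\ge\epsilon^\Delta$. For small enough $\delta$, the function $g$ therefore avoids all such values $\xi$ on $[1-\delta,1)$. By continuity, $|g(1-\delta)|>B$ if the limit is infinite. Otherwise $g(1-\delta)$ is within $2\Delta\epsilon$ of the limit. This determines finiteness and sign, and gives the approximation.

Lemma 3 turns the whole computation into a unit-cost polynomial one. □

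### 6.2 Tree Languages

**Theorem 3.** *Given a linear representation of a nonnegative tree series $r$, and $m$ in unary, the following tasks take unit-cost polynomial time.*

1. *Decide whether $\sum_tr(t)$ is finite. If it is, compare it exactly with a given rational and approximate it within $2^{-2^m}$.*
2. *Do the same for $\sum_t|t|r(t)$.*
3. *If $r$ is a stochastic language, compute within $2^{-2^m}$ the weights of a reduced normalised representation of $r$, together with their exact signs.*

*Proof.* Reduce the representation, which takes unit-cost polynomial time [14]. We may assume $r\ne0$. Let $K$ be the closed convex cone generated by the $\mu(t)$. The forms $\lambda_c$ span $V^*$ and are nonnegative on $K$, so $K$ is pointed. Every $\mu(f)$ is positive. Since $\sum_t\lambda_c(\mu(t))\le\sum_tr(t)$, the sum $\sum_t\mu(t)$ converges iff $\sum_tr(t)$ does.

Let $\mu_j=\sum_{f\in\mathcal F_j}\mu(f)$, viewed as a linear map on $V^{\otimes j}$. On $\mathbb R\oplus V\oplus\dots\oplus V^{\otimes p}$, consider the system
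$$y_0=z,\qquad y_1=z\mu_0+y_0\sum_{j\ge1}\mu_j(y_j),\qquad y_j=y_{j-1}\otimes y_1\quad(j\ge2).$$
It has polynomial size and is of the form $y=zd+y\circ y$. It is positive for the product of $\mathbb R_{\ge0}$ and the closed pointed cones generated by tensor products of elements of $K$. Its series has $y_1(z)=\sum_tz^{|t|}\mu(t)$.

Apply Theorem 2. If $R<1$, both sums are infinite. Otherwise they are the limits of $\lambda(y_1(z))$ and $\lambda(y_1'(z))$. Both functions have the required form, because $q'(z)=(I-J_{q(z)})^{-1}d$. This proves parts 1 and 2.

For part 3, find forms $\lambda_{c_i}$ that make a basis of $V^*$, by the usual saturation over trees and contexts. Use them as coordinates, and put $s_i=\sum_tr(c_i[t])>0$. The normalised representation of [1, Theorem 2] is the one whose coordinates are $\lambda_{c_i}/s_i$. Its rule $i\to f(i_1,\dots,i_j)$ has weight
$$\mu(f)^i_{i_1\dots i_j}\,s_{i_1}\cdots s_{i_j}/s_i.$$
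Its initial weights are the coordinates of $\lambda$ multiplied by the $s_i$. All these numbers are limits of rational functions of $y_1(z)$, so Theorem 2 applies. □

**Corollary 1.** *For rational tree series promised to be nonnegative, consistency and strong consistency are in $\mathrm P^{\mathrm{PosSLP}}$. Consistency is polynomial-time Turing equivalent to* PosSLP.

*Proof.* The upper bounds follow from Theorem 3. By [3], PosSLP reduces to deciding whether a termination probability of a recursive Markov chain equals 1. This probability is given by the least solution of a quadratic system with nonnegative coefficients. Using one symbol per monomial, it is the sum of a nonnegative rational tree series. □

These results also hold for unranked trees, through the binary encoding described in [1, Section 5].

## 7 Conclusion

We have shown that every rational stochastic tree language can be normalised to doubly exponential precision with polynomially many arithmetic operations, without any assumption of strong consistency. Under the promise of nonnegativity, deciding consistency has exactly the complexity of PosSLP, whatever the signs of the weights. Since the cone is arbitrary, Theorem 2 also covers quadratic matrix equations defined by completely positive maps.

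The algorithm is not intended to be practical. Its exponents are large, and by Corollary 1 a polynomial bound on bit operations would put PosSLP in P. Two questions remain. The first is whether a simple variant of Newton's method achieves the same bound. The second is whether nonnegativity can be replaced by absolute convergence, which would be useful for the approximate series that inference algorithms output on finite samples.
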